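\documentclass[11pt,abstract=on]{scrartcl}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ret}{\mathcal{R}}
\newcommand{\Tra}{\mathcal{T}}
\newcommand{\OB}{\mathcal{OB}(n)}
\newcommand{\Orth}{\mathrm{O}}
\newcommand{\tT}{\mathrm{T}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{A Short Convergence Proof for a Geometric Conjugate Gradient Method
for the Stochastic Inverse Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the stochastic inverse eigenvalue problem one looks for a stochastic matrix with given eigenvalues.
Steidl and Winkler treated it as a least squares problem on a product manifold.
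They proved that the geometric modified Polak-Ribi\`ere-Polyak method, with a line search that can both shrink and enlarge the step,
either stops at a critical point or produces gradient norms with limit inferior zero.
Like its predecessors, their proof argues by contradiction and has to show along the way that the search directions are bounded.
In this paper, we give a short direct proof which needs no such bound.
We estimate each gradient norm by a constant times the step length times a factor which telescopes, and multiply these estimates.
This also shows that the smallest of the first $N$ gradient norms is $O(N^{-1/2})$.
With the same line search, the proof applies to every smooth nonnegative function with compact initial level set
on a Riemannian manifold with a smooth retraction and vector transport.
\end{abstract}

\section{Introduction}

The spectrum of a stochastic matrix governs the long-time behaviour of the associated Markov chain.
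The stochastic inverse eigenvalue problem (StIEP) goes in the opposite direction and asks for a stochastic matrix whose spectrum is prescribed;
see \cite{CG05} for background.
One numerical strategy is to minimize the distance between a stochastic matrix and a matrix with the desired spectrum.
Chu and Guo \cite{CG98} used a gradient flow for a model of this type.
Zhao, Jin and Bai \cite{ZJB16} worked with a Schur-type factorization and carried the modified Polak-Ribi\`ere-Polyak
conjugate gradient (CG) method of Zhang, Zhou and Li \cite{ZZL06} over to the resulting manifold.
Steidl and Winkler \cite{SW20} enlarged this manifold so that no stochastic matrix is left out.
Their main theorem \cite[Theorem 6.3]{SW20} says that, unless the method stops at a critical point, its Riemannian gradients $g^{(k)}$ satisfy
\begin{equation}\label{eq:liminf}
\liminf_{k\to\infty}\|g^{(k)}\|=0 .
\end{equation}

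The convergence proofs in \cite{SW20,ZZL06,ZJB16} share one plan.
One supposes that $\|g^{(k)}\|\ge\epsilon$ for all $k$.
Since the gradients are also bounded above and the step lengths tend to zero,
the norms of the search directions $d^{(k)}$ obey a recursion which is eventually contractive.
A geometric series then bounds the directions.
Finally, one shows that the step sizes tend to zero and derives a contradiction from the line search.
For the Euclidean method with the standard Armijo rule we refer to \cite{LZ14},
and for other Riemannian CG methods to \cite{Sato22}.
Worst-case rates for nonconvex functions are available for CG methods with restarts, see, e.g., \cite{CR22,MMMC26},
where the restart test keeps the directions under control.

In this paper, we replace the above plan by a single inequality.
If $\ell_k$ is the length of the $k$-th step and $r_k\coloneqq\|d^{(k)}\|/\|g^{(k)}\|\ge1$, then
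\begin{equation}\label{eq:key}
\|g^{(k)}\|\le C\,\ell_k\,\frac{r_k}{r_{k+1}}\qquad\text{for all }k\ge0 .
\end{equation}
In the product over $k$ the ratios cancel.
As the $\ell_k$ are square summable, this gives \eqref{eq:liminf} and, without further work,
$\min_{k<N}\|g^{(k)}\|=O(N^{-1/2})$.
The algorithm and the line search are those of \cite{SW20}.
Of the model we use only that all maps are smooth and that the cost function is nonnegative with compact level sets.

The ingredients of \eqref{eq:key} are known.
The descent identity, the summability of $\ell_k^2$, and the estimates for a rejected step and for the new direction
go back to \cite{ZZL06} and, on manifolds, to \cite{SW20,ZJB16}.
The number $r_k$ is the secant of the angle between $d^{(k)}$ and $-g^{(k)}$,
and the idea of following this angle from one step to the next is taken from Powell \cite{Po77},
who studied the Polak-Ribi\`ere method with exact line search.
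Our contribution is to use the rejected step to make the recursion for $r_k$ homogeneous, and then to take the product.
We are not aware of this argument, or of the resulting rate for this method, in the literature.

We proceed as follows: Section~\ref{sec:model} recalls the model and verifies that its level sets are compact.
The algorithm is described in Section~\ref{sec:algs}, and the retractions and vector transports for the model in Section~\ref{sec:special}.
In Section~\ref{sec:conv}, we state and prove the convergence theorem.
No result of \cite{SW20,ZZL06,ZJB16} is used without proof.

\section{The Model}\label{sec:model}

Let $n=s+2t$, and let $\Lambda$ consist of real numbers $\lambda_1,\dots,\lambda_s$ and conjugate pairs
$p_j\pm iq_j$ with $p_j\in\R$, $q_j\in\R\setminus\{0\}$, $j=1,\dots,t$.
For $a\in\R_{>0}^t$ and $b\in\R^t$, put
\begin{align*}
D(\Lambda)&\coloneqq\mathrm{blockdiag}\bigl(\lambda_1,\dots,\lambda_s,\lambda_1^{[2]},\dots,\lambda_t^{[2]}\bigr),
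&\lambda_j^{[2]}&\coloneqq\begin{pmatrix}p_j&q_j\\-q_j&p_j\end{pmatrix},\\
T_{ab}&\coloneqq\mathrm{blockdiag}\bigl(I_s,T_{a_1b_1},\dots,T_{a_tb_t}\bigr),
&T_{a_jb_j}&\coloneqq\begin{pmatrix}a_j&b_j\\0&1/a_j\end{pmatrix}.
\end{align*}
Among the real $n\times n$ matrices, let $\OB$ denote those whose rows are unit vectors, $\Orth(n)$ the orthogonal ones,
and $\mathcal V_t$ those which are strictly block upper triangular for the block partition of $D(\Lambda)$.
The model of \cite{SW20} is to minimize the smooth function
\begin{equation}\label{eq:F}
F(S,Q,V,a,b)\coloneqq\frac12\bigl\|S\circ S-Q\,T_{ab}\,(D(\Lambda)+V)\,T_{ab}^{-1}\,Q^\tT\bigr\|_F^2
\end{equation}
over the manifold
\[
\M_t\coloneqq\OB\times\Orth(n)\times\mathcal V_t\times\R_{>0}^t\times\R^t .
\]
Here $\circ$ is the entrywise product and $\|\cdot\|_F$ the Frobenius norm.
At a zero of $F$, the matrix $S\circ S$ solves StIEP.
The next fact and its argument are from \cite[Proposition 4.2]{SW20}.

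\begin{proposition}\label{prop:level}
For every $c\ge0$, the set $\mathrm{lev}_cF\coloneqq\{x\in\M_t:F(x)\le c\}$ is compact.
\end{proposition}

\begin{proof}
The entries of $S\circ S$ lie in $[0,1]$, so on $\mathrm{lev}_cF$ the matrix
$A\coloneqq T_{ab}(D(\Lambda)+V)T_{ab}^{-1}$ satisfies $\|A\|_F\le n+\sqrt{2c}$.
Its diagonal block $T_{a_jb_j}\lambda_j^{[2]}T_{a_jb_j}^{-1}$ has the off-diagonal entries $q_j(a_j^2+b_j^2)$ and $-q_j/a_j^2$.
Hence $a_j$, $1/a_j$ and $b_j$ are bounded, and so is $V=T_{ab}^{-1}AT_{ab}-D(\Lambda)$.
As $\OB$ and $\Orth(n)$ are compact, the closed set $\mathrm{lev}_cF$ lies in a compact subset of $\M_t$.
\end{proof}

\section{Geometric Conjugate Gradient Algorithm}\label{sec:algs}

Let $\M$ be a finite-dimensional Riemannian manifold and $F\colon\M\to[0,\infty)$ a smooth function with Riemannian gradient $\nabla F$.
Inner products and norms are always those of the tangent space containing the vectors.
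As in \cite{AMS08}, a \emph{retraction} is a smooth map $\Ret\colon T\M\to\M$ with $\Ret_x(0)=x$ and $D\Ret_x(0)=\mathrm{id}$.
An associated \emph{vector transport} is a family of linear maps $\Tra_{x,\eta}\colon T_x\M\to T_{\Ret_x(\eta)}\M$
which depends smoothly on $(x,\eta)\in T\M$ and satisfies $\Tra_{x,0}=\mathrm{id}$.

\paragraph{Search directions.}
Algorithm~\ref{alg:cg} is \cite[Algorithm 3]{SW20}.
Its coefficients satisfy
$\beta^{(k)}\langle g^{(k+1)},\tilde d^{(k)}\rangle=\theta^{(k)}\langle g^{(k+1)},y^{(k)}\rangle$.
Together with $d^{(0)}=-g^{(0)}$, this gives the descent identity
\begin{equation}\label{eq:descent}
\langle g^{(k)},d^{(k)}\rangle=-\|g^{(k)}\|^2,\qquad k\ge0 .
\end{equation}

\begin{algorithm}[ht]
\caption{Geometric modified Polak-Ribi\`ere-Polyak method}\label{alg:cg}
\begin{algorithmic}
\State \textbf{Input:} $x^{(0)}\in\M$
\State \textbf{Initialization:} $g^{(0)}=\nabla F(x^{(0)})$, \ $d^{(0)}=-g^{(0)}$
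\For{$k=0,1,\dots$, as long as $g^{(k)}\neq0$,}
\State compute $\alpha^{(k)}$ by Algorithm~\ref{alg:ls} at $(x^{(k)},d^{(k)})$
\State $x^{(k+1)}=\Ret_{x^{(k)}}(\alpha^{(k)}d^{(k)})$, \quad $g^{(k+1)}=\nabla F(x^{(k+1)})$
\State $y^{(k)}=g^{(k+1)}-\Tra_{x^{(k)},\alpha^{(k)}d^{(k)}}\,g^{(k)}$, \quad
       $\tilde d^{(k)}=\Tra_{x^{(k)},\alpha^{(k)}d^{(k)}}\,d^{(k)}$
\State $\beta^{(k)}=\langle g^{(k+1)},y^{(k)}\rangle/\|g^{(k)}\|^2$, \quad
       $\theta^{(k)}=\langle g^{(k+1)},\tilde d^{(k)}\rangle/\|g^{(k)}\|^2$
\State $d^{(k+1)}=-g^{(k+1)}+\beta^{(k)}\tilde d^{(k)}-\theta^{(k)}y^{(k)}$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Line search.}
Fix $\delta,\tau\in(0,1)$. We call $\alpha>0$ \emph{acceptable} at $(x,d)$ if
\[
F(\Ret_x(\alpha d))-F(x)<-\delta\alpha^2\|d\|^2 .
\]
Algorithm~\ref{alg:ls} is \cite[Algorithm 4]{SW20}, including the additional enlarging step introduced there.
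That paper starts from a Newton-type trial value or a positive default value; we allow any positive one.
If $\langle\nabla F(x),d\rangle<0$, as \eqref{eq:descent} guarantees, then all small $\alpha$ are acceptable.
Since $F\ge0$, no large $\alpha$ is. Thus the search terminates, and
\begin{equation}\label{eq:ls}
\alpha^{(k)}\text{ is acceptable at }(x^{(k)},d^{(k)}),\text{ while }\alpha^{(k)}/\tau\text{ is not.}
\end{equation}

\begin{algorithm}[ht]
\caption{Line search at $(x,d)$}\label{alg:ls}
\begin{algorithmic}
\State \textbf{Initialization:} a trial value $\alpha>0$
\If{$\alpha$ is not acceptable}
\State replace $\alpha$ by $\tau\alpha$ until $\alpha$ is acceptable
\Else
\State replace $\alpha$ by $\alpha/\tau$ as long as $\alpha/\tau$ is acceptable
\EndIf
\State \textbf{Output:} $\alpha$
\end{algorithmic}
\end{algorithm}

\section{Special Manifolds}\label{sec:special}

We check that the choices made in \cite{SW20} for $\M_t$ fit the definitions above.
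The metric is the product of $\langle\xi,\zeta\rangle_a=\sum_j\xi_j\zeta_j/a_j^2$ on $\R_{>0}^t$
and the metrics induced by the Euclidean inner product on the other factors.
The retraction is addition on $\mathcal V_t$ and $\R^t$, and $\Ret_a(\xi)=(a_j\mathrm e^{\xi_j/a_j})_{j=1}^t$ on $\R_{>0}^t$.
On the compact factors it is either the exponential map or the following one.
On $\OB$, the matrix $\Ret_S(\Xi)$ arises by normalizing the rows of $S+\Xi$.
On $\Orth(n)$, the matrix $\Ret_Q(\Xi)$ arises by Gram-Schmidt orthonormalization of the columns of $Q+\Xi$.
These are standard retractions, see \cite[Sections 4.1 and 5.4]{AMS08}.
They are smooth on the whole tangent bundle, because the rows of $S+\Xi$ have norm at least $1$
and $Q+\Xi=Q(I_n+Q^\tT\Xi)$ is invertible for skew-symmetric $Q^\tT\Xi$.

The vector transport is the orthogonal projection onto the new tangent space on $\OB$ and $\Orth(n)$, and the identity on the other factors.
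It is linear, smooth, and equal to the identity for the zero step.
The same holds for parallel transport combined with the exponential map, which is the alternative mentioned in \cite{SW20}.

\section{Convergence Result}\label{sec:conv}

\begin{thm}\label{thm:main}
Let $\M$ be a finite-dimensional Riemannian manifold with a smooth retraction and vector transport.
Let $F\colon\M\to[0,\infty)$ be smooth, and let $x^{(0)}\in\M$ be such that
$\mathcal Z\coloneqq\{x\in\M:F(x)\le F(x^{(0)})\}$ is compact.
Suppose that Algorithm~\textup{\ref{alg:cg}} with the line search of Algorithm~\textup{\ref{alg:ls}} does not stop at a critical point.
Then there is a constant $C>0$ such that
\begin{equation}\label{eq:rate}
\min_{0\le k<N}\|\nabla F(x^{(k)})\|\le C\sqrt{\frac{F(x^{(0)})}{\delta N}}\qquad\text{for all }N\ge1,
\end{equation}
and $\liminf_{k\to\infty}\|\nabla F(x^{(k)})\|=0$.
\end{thm}

By Proposition~\ref{prop:level} and Section~\ref{sec:special}, the theorem applies to the function \eqref{eq:F} on $\M_t$
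for every $\Lambda$ and every starting point. Hence it contains \cite[Theorem 6.3]{SW20}.

The geometry enters only through Taylor's formula, in the following form.
Bounds of this kind are standard; for Part i), cf.\ \cite{BAC19}.

\begin{lemma}\label{lem:taylor}
Let $\mathcal Z\subseteq\M$ be compact and $\rho>0$.
There is $L\ge1$ such that, for all $x\in\mathcal Z$ and $\eta,\xi\in T_x\M$ with $\|\eta\|\le\rho$,
\begin{itemize}
\item[\textup{i)}] $F(\Ret_x(\eta))-F(x)\le\langle\nabla F(x),\eta\rangle+L\|\eta\|^2$,
\item[\textup{ii)}] $\|\nabla F(\Ret_x(\eta))-\Tra_{x,\eta}\nabla F(x)\|\le L\|\eta\|$,
\item[\textup{iii)}] $\|\Tra_{x,\eta}\xi\|\le L\|\xi\|$.
\end{itemize}
\end{lemma}

\begin{proof}
For $(x,u)\in T\M$ and $\sigma\in\R$, put
\[
\varphi(\sigma)\coloneqq F(\Ret_x(\sigma u)),\qquad
\psi(\sigma)\coloneqq\|\nabla F(\Ret_x(\sigma u))-\Tra_{x,\sigma u}\nabla F(x)\|^2 .
\]
Both are smooth in $(x,u,\sigma)$.
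We have $\varphi(0)=F(x)$ and $\varphi'(0)=\langle\nabla F(x),u\rangle$, and $\psi\ge0=\psi(0)$ implies $\psi'(0)=0$.
Let $L\ge1$ bound the continuous functions $\varphi''(\sigma)$, $\psi''(\sigma)$ and $\|\Tra_{x,\sigma u}v\|$
on the compact set of all $(x,u,v,\sigma)$ with $x\in\mathcal Z$, unit vectors $u,v\in T_x\M$ and $0\le\sigma\le\rho$.
Writing $\eta=\sigma u$, we get i) and ii) from Taylor's formula for $\varphi$ and $\psi$, and iii) from linearity.
\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{thm:main}}]
Put
\[
\gamma_k\coloneqq\|g^{(k)}\|>0,\qquad
\ell_k\coloneqq\alpha^{(k)}\|d^{(k)}\|,\qquad
r_k\coloneqq\|d^{(k)}\|/\gamma_k .
\]
Then $r_0=1$, and $r_k\ge1$ by \eqref{eq:descent} and the Cauchy-Schwarz inequality.
Since each $\alpha^{(k)}$ is acceptable, all iterates lie in $\mathcal Z$ and
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\ell_k^2\le F(x^{(0)})/\delta .
\end{equation}
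Take $L$ from Lemma~\ref{lem:taylor} with $\rho\coloneqq\tau^{-1}(F(x^{(0)})/\delta)^{1/2}$.
By \eqref{eq:sum}, the lemma applies to $\eta=\alpha^{(k)}d^{(k)}$ and to $\eta=\alpha^{(k)}d^{(k)}/\tau$ for every $k$.

\smallskip\noindent
1. By \eqref{eq:ls}, the step size $\alpha^{(k)}/\tau$ is not acceptable. So Lemma~\ref{lem:taylor}i) and \eqref{eq:descent} give
\[
-\delta\,\frac{\ell_k^2}{\tau^2}\le-\frac{\alpha^{(k)}\gamma_k^2}{\tau}+L\,\frac{\ell_k^2}{\tau^2}.
\]
As $\alpha^{(k)}\gamma_k=\ell_k/r_k$, this means
\begin{equation}\label{eq:one}
1\le\frac{L+\delta}{\tau}\,\frac{\ell_kr_k}{\gamma_k}.
\end{equation}

\noindent
2. By Lemma~\ref{lem:taylor}ii) and iii), we have $\|y^{(k)}\|\le L\ell_k$ and $\|\tilde d^{(k)}\|\le Lr_k\gamma_k$.
Each of the vectors $\beta^{(k)}\tilde d^{(k)}$ and $\theta^{(k)}y^{(k)}$ has norm at most
$\gamma_{k+1}\|y^{(k)}\|\|\tilde d^{(k)}\|/\gamma_k^2$.
Hence the definition of $d^{(k+1)}$, followed by \eqref{eq:one}, yields
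\[
r_{k+1}\le1+2L^2\,\frac{\ell_kr_k}{\gamma_k}\le C\,\frac{\ell_kr_k}{\gamma_k},
\qquad C\coloneqq\frac{L+\delta}{\tau}+2L^2 .
\]
This is \eqref{eq:key}.

\smallskip\noindent
3. We multiply \eqref{eq:key} over $k=0,\dots,N-1$.
With $r_0/r_N\le1$, the inequality between the geometric and the quadratic mean, and \eqref{eq:sum}, we obtain
\[
\min_{0\le k<N}\gamma_k
\le\Bigl(\prod_{k=0}^{N-1}\gamma_k\Bigr)^{1/N}
\le C\Bigl(\frac{r_0}{r_N}\prod_{k=0}^{N-1}\ell_k\Bigr)^{1/N}
\le C\Bigl(\frac1N\sum_{k=0}^{N-1}\ell_k^2\Bigr)^{1/2}
\le C\sqrt{\frac{F(x^{(0)})}{\delta N}} .
\]
This proves \eqref{eq:rate}. The $\gamma_k$ are positive with infimum zero, so their limit inferior is zero.
\end{proof}

\begin{remark}
The constant $C$ depends on $F$, $x^{(0)}$, $\delta$, $\tau$, the metric, the retraction and the vector transport,
but not on the trial values of the line search.
The order $N^{-1/2}$ in \eqref{eq:rate} is the one known for Riemannian gradient descent \textup{\cite{BAC19}}.
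As in \textup{\cite{SW20}}, the result concerns stationarity along a subsequence and does not assert that $F(x^{(k)})$ tends to zero.
\end{remark}

\end{document}
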